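# Minimizing Convex Functions Over a Set of Small Entropy

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give an iteration for minimizing a convex function with a Hölder continuous $p$-th derivative over a known compact convex set $K$ in Hilbert space. Cost is measured by the number $T$ of evaluations of the function and its first $p$ derivatives. Let $r$ be the order of smoothness, and let $e_T$ be the least radius at which $2^T$ balls cover $K$.

If $e_T$ decreases like a power of $1/T$ with exponent greater than $1/2$, the optimal error is of order $e_T^{\,r}\,T^{1-3r/2}$, for deterministic and randomized procedures alike. For every compact convex $K$ and every $s>1/2$, an error $O(T^{1-3r/2-rs})$ is attainable if and only if $e_T=O(T^{-s})$. For $0<s<1/2$ the condition is sufficient but not necessary. The ordered simplex and the class of bounded convex failure rates are treated as applications.

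## 1. INTRODUCTION

Estimation under order restrictions calls for the minimum of a convex function $f$ over

$$S=\{x\in\mathbb R^n: x_1\le\dots\le x_n\}\qquad\text{or}\qquad S_M=S\cap[-M,M]^n .$$

When $f$ is a sum of functions of single coordinates, a max–min formula gives the answer. The likelihood of a convex failure rate lacks this form. Saunders and Crawford [1] therefore constructed an iteration that converges on $S$ for every continuously differentiable, strictly convex and coercive $f$. They gave no rate. We ask how fast any iteration can converge on such a set, and which property of the set decides the matter.

The classical theory uses only the radius $R$ of the set. Suppose the $p$-th derivative of $f$ is Hölder continuous with exponent $\nu$ and constant $L$, and put $r=p+\nu$. On a ball of large dimension the optimal error after $T$ evaluations is of order

$$L\,R^{\,r}\,T^{1-3r/2}. \tag{1.1}$$

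For $p=1$ this is due to Nemirovski, Yudin and Nesterov [2], [3]. For higher $p$ and $\nu=1$ see [4], [5], [6]. Garg, Kothari, Netrapalli and Sherif [7] extended the lower bounds to randomized procedures, up to logarithmic factors.

Smaller sets can allow faster rates. Guzmán and Nemirovski [8] proved lower bounds on non-Euclidean balls. Nearly matching first-order methods, for balls smaller than that of the norm which measures smoothness, were found recently by Bullins, Guzmán, Martínez-Rubio and Molina [9], [10], [11]. Loginov et al. [12] treat the $\ell_1$ ball under Euclidean smoothness. Srebro and Sridharan [13] proposed the fat-shattering dimension as a measure of difficulty for Lipschitz problems. In [9] this dimension and its sequential form are estimated, with the help of entropy bounds, for particular classes such as Sobolev balls.

We obtain a rule that applies to general sets and to all orders of smoothness. Let $e_k=e_k(K)$ be the infimum of the radii at which $2^k$ closed balls cover $K$. Call $K$ *regular* if $e_k>0$ for all $k$ and there are constants $\kappa\ge1$ and $s'\ge s>1/2$ with

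$$\kappa^{-1}(k/j)^{s}\le e_j/e_k\le \kappa\,(k/j)^{s'}\qquad(1\le j\le k). \tag{1.2}$$

*On a regular compact convex set, the optimal error is given by (1.1) with $R$ replaced by $e_T$* (Theorem 5). The upper bound is deterministic, the lower bound covers randomized procedures, and they differ by a constant factor. Without any regularity, entropy still decides exactly which compact convex sets admit a given rate $T^{-\gamma}$ with $\gamma>2r-1$ (Theorem 6). That threshold cannot be lowered (Theorem 7). On $S_M$, with the normalized Euclidean norm and $n$ at least a constant multiple of $T$, the optimal error is smaller than (1.1) by a factor of order $T^r$ (Theorem 8).

As in [2], arithmetic on known objects is not counted. We make no claim about running time.

## 2. THE ITERATION

Let $K$ be a nonempty compact convex subset of a real Hilbert space $H$. Fix an integer $p\ge1$ and numbers $\nu\in[0,1]$ and $L>0$, and put $r=p+\nu$. We consider the functions $f$ with the following two properties.

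1° $f$ is convex and $p$ times continuously differentiable on $H$.

2° $\|D^pf(x)-D^pf(y)\|\le L\|x-y\|^\nu$ for $x\ne y$, in the operator norm.

The Taylor polynomial $q_x$ of degree $p$ at $x$ then satisfies

$$|f(y)-q_x(y)|\le L\|y-x\|^r,\qquad \|\nabla f(y)-\nabla q_x(y)\|\le L\|y-x\|^{r-1}. \tag{2.1}$$

An *evaluation* at $x\in H$ returns $q_x$. A procedure knows $K,p,\nu,L$, makes at most $T\ge1$ evaluations adaptively, and returns a point $\hat x\in K$. Its *error* is $f(\hat x)-\min_Kf$. Let $E_T(K)$ be the infimum, over deterministic procedures, of the worst error under 1° and 2°. Define $R_T(K)$ likewise for randomized procedures and expected error. Thus $R_T\le E_T$.

The letters $c,C$ denote positive constants that depend only on $p$ and on the exponents and regularity constants in the statement at hand. We write $B(x,\rho)$ for a closed ball. A segment covered by two balls of radius $\rho$ has length at most $4\rho$, so

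$$e_0\le\operatorname{diam}K\le4e_1. \tag{2.2}$$

**Definition:** Suppose a rule proposes points $z_1,z_2,\dots$ and receives after each $z_i$ a reply $g_i$ with $\|g_i\|\le1$. A set $X$ is *$(\delta,N)$-searchable* if there is a rule such that, whatever the replies, no $x\in X$ satisfies

$$\langle g_i,x-z_i\rangle\ge\delta\quad\text{for all } i=1,\dots,N. \tag{2.3}$$

If $X$ is $(\delta,N)$-searchable and each point of $K$ lies within $\eta$ of $X$, then $K$ is $(\delta+\eta,N)$-searchable by the same rule.

Let $X$ be a nonempty compact subset of a finite-dimensional Euclidean space $V$, and let $G$ be a standard Gaussian vector in $V$. The Gaussian width and the Wills functional of $X$ are

$$w(X)=\mathbb E\max_{x\in X}\langle G,x\rangle,\qquad W(X)=\int_V e^{-\pi\operatorname{dist}(y,X)^2}\,dy .$$

Clearly $W\ge1$, and $W$ is increasing and subadditive under unions. For convex $X$, McMullen's inequality [14] (see also [15]) states that

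$$\log W(X)\le\sqrt{2\pi}\,w(X). \tag{2.4}$$

For convex $X$, let $z(X)$ be the barycenter of the log-concave density proportional to $e^{-\pi\operatorname{dist}(y,X)^2}$. The gradient of this density integrates to zero. Hence $z(X)$ is also the mean of the point of $X$ nearest to $y$, and so $z(X)\in X$.

We use $W$ in the way the center-of-gravity method uses volume. Intrinsic volumes and volumes of parallel bodies have served a similar purpose in contextual search [16], [17].

**LEMMA 1:** Let $X\subset V$ be compact and convex, and suppose $\log W(X/\delta)\le k$ for an integer $k\ge1$. Then $X$ is $(\delta,3k)$-searchable.

**PROOF:** Scale so that $\delta=1$. Replies may be projected onto $V$. Let $Y$ be the set of points of $X$ that satisfy the inequalities (2.3) obtained so far, and propose $z=z(Y)$. Suppose the reply $g$ leaves a nonempty set $Y'$. Put $h=g/\|g\|$, so that $\langle h,x-z\rangle\ge1$ on $Y'$. We split the integral $W(Y')$ into two parts.

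Grünbaum's inequality [18] says that a half-space with the barycenter on its boundary has at most $1-1/e$ of the mass of a log-concave density. Since $Y'\subset Y$, the region $\langle h,y-z\rangle>0$ contributes at most $(1-1/e)W(Y)$.

If $\langle h,y-z\rangle\le0$ and $x\in Y'$, then $\|y+h-x\|^2\le\|y-x\|^2-1$. Translating by $h$, we see that this region contributes at most $e^{-\pi}W(Y')$. Therefore

$$W(Y')\le\frac{1-1/e}{1-e^{-\pi}}\,W(Y)\le\tfrac23\,W(Y).$$

As $(2/3)^{3k}e^k<1$, no point survives $3k$ replies. ∎

We now define one *stage* of the iteration. It combines the accelerated level method of Lan [19] with minimization over a small ball, as in [20]. The idea of following nested sets with a point that moves little appears in [10].

Let $K$ be $(\delta,N)$-searchable, and let $y_0\in K$ have error at most $\Delta$. Put

$$\lambda=f(y_0)-\Delta/2,\qquad \alpha=1/N,\qquad y=y_0,\qquad Q=K .$$

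Start the search rule afresh, call its current proposal $z$, and repeat the following step.

(a) If $Q$ is empty, stop and return $y_0$. Otherwise, as long as $\operatorname{dist}(z,Q)>\delta$, reply with the unit vector from $z$ toward its nearest point in $Q$, and let $z$ be the next proposal.

(b) Put $D=Q\cap B(z,\delta)$ and choose $u_0\in D$. Evaluate at $x=(1-\alpha)y+\alpha u_0$. Let $u$ minimize $q_x((1-\alpha)y+\alpha u)$ over $D$, and evaluate at $x'=(1-\alpha)y+\alpha u$.

(c) Put $\ell(v)=f(x')+\langle\nabla f(x'),v-x'\rangle$ and replace $Q$ by $Q\cap\{\ell\le\lambda\}$. If the new $Q$ meets $D$, replace $y$ by $x'$ and call the step an *advance*.

After $2N$ advances the stage stops and returns $y$.

**LEMMA 2:** A stage uses at most $7N$ evaluations. If $\Delta\ge8L(2\delta)^rN^{1-r}$, it returns a point with error at most $3\Delta/4$.

**PROOF:** When a reply is given, $Q$ is nonempty and all its points satisfy the corresponding inequality in (2.3). Since $Q$ only shrinks, there are at most $N-1$ replies. A step that is not an advance leaves $Q$ disjoint from $B(z,\delta)$, so it is followed by a reply or by termination. Thus there are at most $3N$ steps and $6N+1$ evaluations.

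CASE I. The set $Q$ becomes empty. Since $\ell\le f$ at every step, $Q$ always contains $K\cap\{f\le\lambda\}$. Hence $\min_Kf>\lambda$, and $y_0$ has error less than $\Delta/2$.

CASE II. There are $2N$ advances. At an advance choose $v\in D$ with $\ell(v)\le\lambda$. Optimality of $u$ on the convex set $D$ gives $\langle\nabla q_x(x'),u-v\rangle\le0$. Also $\|x'-x\|\le2\alpha\delta$ and $\|u-v\|\le2\delta$. By (2.1),

$$\ell(u)-\ell(v)=\langle\nabla f(x'),u-v\rangle\le2\delta L(2\alpha\delta)^{r-1}.$$

Since $f(x')=\ell(x')=(1-\alpha)\ell(y)+\alpha\ell(u)$, we obtain

$$f(x')-\lambda\le(1-\alpha)(f(y)-\lambda)+L(2\alpha\delta)^r .$$

After $2N$ advances,

$$f(y)-\lambda\le e^{-2}\Delta/2+L(2\delta)^rN^{1-r}\le\Delta/4 .$$

Thus $f(y)\le f(y_0)-\Delta/4$. ∎

## 3. THE RATE OF CONVERGENCE

**THEOREM 1:** Let $b,\delta>0$ and $\delta_j=\delta(T/j)^b$. Suppose that $K$ is $(\delta_j,3j)$-searchable for $j=1,\dots,T$ and that $\operatorname{diam}K\le\delta_1$. Then $E_T(K)\le CL\delta^rT^{1-r}$.

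**PROOF:** Put $\varepsilon_j=8L(2\delta_j)^r(3j)^{1-r}$. Evaluate at any $x\in K$ and minimize $q_x$ over $K$. By (2.1) the resulting error is at most $2L\delta_1^r\le C\varepsilon_1$.

Now take $j=1,2,4,\dots$ in turn. The ratio $\varepsilon_j/\varepsilon_{2j}$ is bounded. By Lemma 2, a bounded number of stages with $N=3j$ therefore brings the error bound down to $\varepsilon_j$. The total cost through level $j$ is at most $C_1j$, for a constant $C_1\ge1$.

Stop at the last level with $C_1j\le T$. Then $j>T/(2C_1)$ and $\varepsilon_j\le C\varepsilon_T$. If there is no such level, $T$ is bounded and the initial point suffices. ∎

We shall use three standard Gaussian inequalities [21].

- A set of $N$ points in a ball of radius $\rho$ has width at most $\rho\sqrt{2\log N}$.
- If the points are at mutual distances at least $\rho$, the width is at least $c\rho\sqrt{\log N}$ (Sudakov).
- A Lipschitz function $\phi$ has $\operatorname{Var}\phi(G)\le\mathbb E\|\nabla\phi(G)\|^2$ (Poincaré).

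The next lemma is Dudley's chaining bound.

**LEMMA 3:** Let $s>1/2$ and $a>0$, and suppose $e_j\le a(k/j)^s$ for all $j\ge k$. If $X\subset K$ is compact, finite-dimensional and contained in a ball of radius $\rho$, then for every integer $m\ge k$,

$$w(X)\le C\sqrt m\,\bigl(\rho+a(k/m)^s\bigr).$$

**PROOF:** Put $m_i=2^im$. Choose $X_i\subset X$ with at most $2^{m_i}$ points, so that each $x\in X$ is within $3a(k/m_i)^s$ of some $x_i\in X_i$. Write $x=x_0+\sum_{i\ge0}(x_{i+1}-x_i)$. The $i$-th difference takes at most $2^{3m_i}$ values. Hence

$$w(X)\le\rho\sqrt{2m}+\sum_{i\ge0}6a(k/m_i)^s\sqrt{6m_i}.$$

The series is geometric with ratio $2^{1/2-s}<1$. ∎

**LEMMA 4:** Under the hypothesis of Lemma 3 on the numbers $e_j$, the set $K$ is $(Ca/\sqrt k,\,3k)$-searchable.

**PROOF:** We bound $W$ by covering numbers and local widths, following Mourtada [15]. Choose a polytope $X\subset K$ that comes within $a/\sqrt k$ of every point of $K$. Cover $K$ by $2^k$ balls of radius $2a$. By Lemma 3, each nonempty intersection of $X$ with one of these balls has width at most $Ca\sqrt k$. Subadditivity and (2.4) give

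$$W(X/\delta)\le2^k\exp(Ca\sqrt k/\delta).$$

This is at most $e^k$ when $\delta$ is a large enough multiple of $a/\sqrt k$. Apply Lemma 1 to $X$ and pass from $X$ to $K$. ∎

For larger sets the series in Lemma 3 diverges. We then let the replies choose the subspace in which we search.

**LEMMA 5:** Let $0<s<1/2$ and $A>0$, and suppose $e_j\le Aj^{-s}$ for all $j\ge1$. Then $K$ is $(CAk^{-s-1/2},3k)$-searchable for every $k\ge1$.

**PROOF:** Put $\rho=3Ak^{-s}$. Choose at most $2^k$ points of $K$ that come within $\rho$ of every point of $K$, and let $X$ be their convex hull. Chain as in Lemma 3, starting with one point and ending with this finite set. With (2.2), this gives

$$w(X)\le CA\sum_{1\le2^i\le k}2^{i(1/2-s)}\le CAk^{1/2-s}.$$

Let $X^*$ be the product of $X$ and the ball $B(0,\rho)$ of $\mathbb R^{3k}$. Its width is at most $w(X)+\rho\sqrt{3k}\le CAk^{1/2-s}$. By (2.4), the rule of Lemma 1 searches $X^*$ in $3k$ rounds with $\delta=CAk^{-s-1/2}$.

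We transfer this rule to $K$. Apply the Gram–Schmidt process to the replies $g_1,g_2,\dots$ to get $b_1,b_2,\dots$, with $b_i=0$ if $g_i$ is in the span of earlier replies. When the rule for $X^*$ proposes $(z,t)$ in round $i$, propose

$$z_i=z+\sum_{l<i}t_lb_l.$$

On receiving $g_i$, pass back the reply

$$2^{-1/2}\bigl(g_i;\ \langle g_i,b_1\rangle,\dots,\langle g_i,b_i\rangle,0,\dots,0\bigr),$$

whose norm is at most 1.

Before round $i$, the surviving part of $X^*$ is symmetric in the coordinate $t_i$. Hence the proposal has $t_i=0$, and its inner product with the passed reply is $2^{-1/2}\langle g_i,z_i\rangle$.

Write $x\in K$ as $x'+y$ with $x'\in X$ and $\|y\|\le\rho$. If $x$ satisfied (2.3) with margin $\sqrt2\,\delta$ for $3k$ rounds, the point $(x',(\langle y,b_l\rangle)_l)$ of $X^*$ would satisfy it with margin $\delta$. This is impossible. ∎

From now on we write

$$\gamma=rs+\tfrac32r-1 .$$

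Theorem 1 with $b=s+1/2$, together with Lemmas 4 and 5 and (2.2), gives

**THEOREM 2:** Let $s>0$ with $s\ne1/2$, and suppose $e_k\le Ak^{-s}$ for all $k\ge1$. Then $E_T(K)\le CLA^rT^{-\gamma}$ for all $T\ge1$, where $C$ depends only on $p$ and $s$.

## 4. THE LOWER BOUND

**Definition:** $K$ *has a $(d,\rho)$-cube* if there are orthonormal vectors $u_1,\dots,u_d$ and numbers $a_1,\dots,a_d$ such that the image of $K$ under $x\mapsto(\langle u_i,x\rangle-a_i)_i$ contains $[-\rho,\rho]^d$.

Our hard functions are smoothed maxima, as in [8], and we smooth by repeated convolution, as in [22]. A product kernel keeps the derivative bounds independent of $d$. Random offsets hide the minimum from a randomized procedure in only $O(T)$ dimensions.

**LEMMA 6:** There is a convex function $F$ on $\mathbb R^d$, of class $C^{p+1}$, such that:

(i) $\max_iv_i\le F(v)\le\max_iv_i+p$;

(ii) $\|D^jF\|\le\pi^{j-1}$ for $1\le j\le p+1$;

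(iii) in a neighborhood of $v$, $F$ is a function of the coordinates in $I=\{i: v_i\ge\max_lv_l-2p\}$, and this function is determined by $I$.

**PROOF:** Let $\varphi(t)=\prod_i\cos^2(\pi t_i/2)$ on $[-1,1]^d$, and $\varphi=0$ elsewhere. This is a $C^1$ probability density. Put

$$F(v)=\mathbb E\max_i(v_i+\zeta_i),$$

where $\zeta$ is the sum of $p$ independent vectors with density $\varphi$. Since $\mathbb E\zeta=0$ and $|\zeta_i|\le p$, statement (i) holds. Near $v$ the maximum may be restricted to $I$, which gives (iii).

Under $\varphi$, the variables $\partial_i\varphi/\varphi=-\pi\tan(\pi t_i/2)$ are independent, with mean zero and variance $\pi^2$. Hence $\int|\partial_h\varphi|\le\pi\|h\|$ for every direction $h$. Now $F$ is the convolution of the maximum function with $p$ copies of $\varphi$. Let one derivative fall on the maximum function, which is 1-Lipschitz, and each further derivative on a different copy of $\varphi$. This proves (ii). ∎

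**THEOREM 3:** If $K$ has a $(d,\rho)$-cube and $d\ge128(p+1)T$, then $R_T(K)\ge cL\rho^rd^{1-r}$.

**PROOF:** Put $\eta=\rho/(4d)$ and $\xi_i(x)=(\langle u_i,x\rangle-a_i)/\eta$. Choose pairs $(\sigma_i,j_i)$, $i=1,\dots,d$, independently and uniformly from $\{-1,1\}\times\{1,\dots,d\}$. Define

$$v_i(x)=\sigma_i\xi_i(x)-j_i,\qquad f(x)=\pi^{-p}L\eta^rF(v(x)).$$

By (ii),

$$\|D^pf(x)-D^pf(y)\|\le L\eta^\nu\min(1,\|x-y\|/\eta)\le L\|x-y\|^\nu,$$

so $f$ satisfies 1° and 2°.

Some point of $K$ has $\xi_i=-4d\sigma_i$ for all $i$, and there $F\le-3d$. At any point with $\sigma_i\xi_i\ge0$ for even one $i$, we have $F\ge-d$. Such a point has error at least $2d\pi^{-p}L\eta^r$. It therefore suffices to show that every deterministic procedure returns such a point with probability at least $1/4$. The randomized case follows by conditioning on the procedure's own choices.

Think of a table with $d$ rows, each having $2d$ closed cells $(\sigma,j)$. In row $i$ the cell $(\sigma_i,j_i)$ is marked. A cell is *known* if it has been opened or if the mark of its row has been found. For an evaluation at $x$, give cell $(\sigma,j)$ of row $i$ the value $\sigma\xi_i(x)-j$. We answer the evaluation in two passes.

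First, go through all cells in decreasing order of value, with a fixed rule for ties. Open the unknown ones, and stop on reaching a marked cell, new or old. Its value is $h=\max_iv_i(x)$. Given the past, each newly opened cell is marked with probability at least $1/(2d)$. So this pass opens at most $2d$ cells on average.

Second, open all unknown cells with values in $[h-2p,h]$. There are at most $2d(2p+1)$ of these. By (iii), the known cells now determine $f$ near $x$, and hence determine the answer.

The whole run opens at most $4d(p+1)T$ cells on average. So there is a row $i$ in which it opens at most $4(p+1)T\le d/32$ on average. By Markov's inequality, it opens more than $d/4$ cells of that row with probability at most $1/8$.

Fix the marks in the other rows, and consider the run in which every cell of row $i$ is reported empty. The actual run agrees with this one until the mark of row $i$ is found. The probability that the mark is among the first $\lfloor d/4\rfloor$ cells opened in that row is at most $1/8$. If the mark is never found, the output is a fixed point $\hat x$, and for a fixed point the event $\sigma_i\xi_i(\hat x)<0$ has probability at most $1/2$.

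Altogether the output has $\sigma_i\xi_i<0$ with probability at most $\tfrac18+\tfrac18+\tfrac12=\tfrac34$. ∎

## 5. EXISTENCE OF CUBES

We must now pass from many separated points to a cube. The difficulty is that $2^k$ separated points may span far more than $k$ dimensions. Comparisons between entropy and volumes of projections go back to Milman and Pisier [23]. We need a form with no logarithmic factors and no symmetry assumption, and we prove it directly.

In this section we assume, for some $k\ge1$, $\kappa\ge1$ and $s>1/2$, that

$$e_k>0,\qquad e_{\lfloor k/2\rfloor}\le\kappa e_k,\qquad e_j\le\kappa(k/j)^se_k\quad(j\ge k). \tag{5.1}$$

**LEMMA 7:** Suppose (5.1) holds and $e_k=\sqrt k$. Then there are a polytope $X\subset K$ of diameter at most $4\kappa\sqrt k$ and an orthogonal projection $P$ of rank at most $k$ with $w(PX)\ge ck$.

**PROOF:** A maximal subset of $K$ with mutual distances greater than $\sqrt k/2$ has more than $2^k$ points. Cover $K$ by $2^{\lfloor k/2\rfloor}$ balls of radius $2\kappa\sqrt k$. One ball contains more than $2^{k/2}$ of the points. Let $X$ be their convex hull, translate so that $0\in X$, and work in the span of $X$. Sudakov's inequality and Lemma 3 give

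$$c_0k\le w(X)\le Ck .$$

Let $\omega$ be the supremum of $w(PX)$ over orthogonal projections of rank at most $k$. We shall construct a random point of $X$ whose variance is at most $C\omega$ and at least $ck$.

Put $\tau=20\kappa^2/c_0$, and let $x(g)$ be the point of $X$ nearest to $\tau g$. It maximizes $\langle g,x\rangle-\|x\|^2/(2\tau)$ over $X$. Hence $x(\cdot)$ is a $\tau$-Lipschitz gradient of a convex function, and

$$\langle g,x(g)\rangle\ge\max_{x\in X}\langle g,x\rangle-8\kappa^2k/\tau .$$

For independent standard Gaussian vectors $G,G'$ it follows that

$$\mathbb E\langle G+G',x(G+G')\rangle\ge(\sqrt2-0.4)c_0k\ge c_0k.$$

Define $\psi(g)=\mathbb E\,x(g+G')$, which lies in $X$. By symmetry,

$$\mathbb E\langle G,\psi(G)\rangle\ge c_0k/2. \tag{5.2}$$

Put $\bar\psi=\mathbb E\psi(G)$ and $\rho^2=\mathbb E\|\psi(G)-\bar\psi\|^2$. By (5.2), $\rho>0$.

We first bound $\rho$ from above. The Jacobian

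$$J(g)=\mathbb E\,[x(g+G')G'^{\mathsf T}]$$

of $\psi$ is symmetric, with eigenvalues in $[0,\tau]$. For every orthogonal projection $P$,

$$\operatorname{tr}PJ(g)=\mathbb E\langle G',Px(g+G')\rangle\le w(PX).$$

Thus the $k$ largest eigenvalues (all of them, if there are fewer) have sum at most $\omega$. Each remaining eigenvalue is at most $\omega/k$, and their sum is at most $w(X)$. Therefore

$$\operatorname{tr}J(g)^2\le\tau\omega+(\omega/k)\,w(X)\le C\omega.$$

Poincaré's inequality, applied to each coordinate of $\psi$, gives

$$\rho^2\le C\omega. \tag{5.3}$$

We next bound $\rho$ from below. Let $X'=X\cap B(\bar\psi,\rho)$ and $Z=\max_{x\in X'}\langle G,x-\bar\psi\rangle$. Then $Z\ge0$, $\mathbb EZ=w(X')$ and $\operatorname{Var}Z\le\rho^2$. Since $X$ is convex,

$$\langle G,\psi(G)-\bar\psi\rangle\le\max\bigl(1,\|\psi(G)-\bar\psi\|/\rho\bigr)\,Z .$$

Take expectations, and use (5.2), the Cauchy–Schwarz inequality, and Lemma 3 with $m=tk$ for a positive integer $t$. We get

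$$c_0k/2\le\sqrt2\,\bigl(w(X')+\rho\bigr)\le C\sqrt{tk}\,\rho+Ct^{1/2-s}k .$$

As $s>1/2$, a large constant $t$ makes the last term at most $c_0k/4$. Then $\rho^2\ge ck$, and (5.3) gives $\omega\ge ck$. ∎

The next lemma is of the type of Elton's theorem. The counting of lattice cells in its proof is due to Rudelson and Vershynin [24].

**LEMMA 8:** Let $n\le k$ and $\Lambda\ge1$. Let $Y\subset\mathbb R^n$ be compact and convex, contained in a ball of radius $\Lambda\sqrt k$, with $w(Y)\ge k$. Then the projection of $Y$ onto some set of more than $\theta k$ coordinates contains an axis-parallel cube of side $\theta$. Here $\theta>0$ depends only on $\Lambda$.

**PROOF:** Let $Y_I$ be the projection onto the coordinates in $I$, and $v(I)$ its $|I|$-dimensional volume, with $v(\emptyset)=1$. We first show that for each $t\ge1$ and $\beta>0$ there is $\theta'=\theta'(t,\beta,\Lambda)>0$ with

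$$\sum_{|I|\le\theta'k}t^{|I|}v(I)\le e^{\beta k}. \tag{5.4}$$

A ball of radius $R$ in $\mathbb R^j$ has volume at most $(5R/\sqrt j)^j$, and $\binom nj\le(ek/j)^j$. So the sets of size $j\ge1$ contribute at most $(14\Lambda t(k/j)^{3/2})^j$. This bound increases with $j$ for $j\le k$. The sum is therefore at most $(14e\Lambda t\,\theta'^{-3/2})^{\theta'k}$, which proves (5.4) for small $\theta'$.

*A projection of large volume.* Take a maximal subset of $Y$ with mutual distances greater than $\sqrt k/2$, say with $N$ points. Then

$$k\le w(Y)\le\Lambda\sqrt{2k\log N}+k/2,$$

so $N\ge e^{2\beta k}$ with $\beta=1/(16\Lambda^2)$. The translates of $[0,1/2]^n$ by these points are disjoint. Adding one unit segment at a time to the convex set $2Y$, we find

$$\sum_I2^{|I|}v(I)=\operatorname{vol}\bigl(2Y+[0,1]^n\bigr)\ge N .$$

By (5.4) there is $\theta_1>0$ such that the sets with $|I|>\theta_1k$ contribute at least $e^{2\beta k}-e^{\beta k}\ge\beta$. One of them, of size $m>\theta_1k$, has

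$$v(I)\ge\beta4^{-k}\ge(2a)^m,\qquad a=\tfrac12\beta\,4^{-1/\theta_1}.$$

By averaging, some translate of the lattice $a\mathbb Z^I$ has at least $2^m$ points in $Y_I$. Fix this translate.

*Counting cells.* A *cell* of a convex set in $\mathbb R^I$ is a pair consisting of a subset $J\subset I$ and a lattice cube of side $a$ in $\mathbb R^J$ that lies in the projection of the set. A nonempty set has one cell with $J=\emptyset$. We claim that a compact convex set has at least as many cells as lattice points.

This is clear in dimension zero. In general, slice the set at the lattice values of the last coordinate and apply induction to the slices. Suppose a cell belongs to exactly $q\ge1$ slices. It is then a cell of the whole set. By convexity, its product with the interval between the extreme slices supplies at least $q-1$ further cells. Distinct cells of the slices supply distinct cells of the set, and the claim follows.

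Thus $Y_I$ has at least $2^m$ cells. At most $a^{-|J|}v(J)$ of them have a given index set $J$. By (5.4) there is $\theta_2>0$ such that at most $2^{\theta_1k}<2^m$ cells have $|J|\le\theta_2k$. Some cell therefore has $|J|>\theta_2k$. Take $\theta=\min(a,\theta_2)$. ∎

**THEOREM 4:** If (5.1) holds, then $K$ has a $(d,\theta e_k/\sqrt k)$-cube with $\theta k<d\le k$, where $\theta>0$ depends only on $\kappa$ and $s$.

**PROOF:** Scale $K$ so that $e_k=\sqrt k$, and take $X$ and $P$ from Lemma 7. Choose an orthonormal basis of the range of $P$. A constant multiple of $PX$ satisfies the hypotheses of Lemma 8. Since $X\subset K$, the resulting cube lies in the corresponding projection of $K$. ∎

## 6. THE OPTIMAL RATE

The two halves can now be joined.

**THEOREM 5:** If the compact convex set $K$ is regular in the sense of (1.2), then for all $T\ge1$,

$$c\,L\,e_T^{\,r}\,T^{1-3r/2}\le R_T(K)\le E_T(K)\le C\,L\,e_T^{\,r}\,T^{1-3r/2}.$$

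The constants depend only on $p,\kappa,s,s'$.

**PROOF:** By Lemma 4, $K$ is $(Ce_j/\sqrt j,3j)$-searchable for every $j$. For $j\le T$, (1.2) gives

$$e_j/\sqrt j\le\kappa\,(e_T/\sqrt T)\,(T/j)^{s'+1/2}.$$

In view of (2.2), Theorem 1 applies with $b=s'+1/2$ and $\delta=Ce_T/\sqrt T$. This proves the upper bound.

By (1.2) and (2.2), condition (5.1) holds for every $k$, with one enlarged value of $\kappa$. Let $\theta$ be the constant of Theorem 4 and take $k=\lceil128(p+1)T/\theta\rceil$. Theorems 3 and 4 give

$$R_T\ge cL(e_k/\sqrt k)^rk^{1-r}.$$

Since $k\le CT$ and $e_k\ge ce_T$, the lower bound follows. ∎

**THEOREM 6:** Let $K$ be any nonempty compact convex set, let $s>1/2$, and put $\gamma=rs+\frac32r-1$. The following are equivalent:

(i) $e_k(K)=O(k^{-s})$;

(ii) $E_T(K)=O(T^{-\gamma})$;

(iii) $R_T(K)=O(T^{-\gamma})$.

**PROOF:** Theorem 2 shows that (i) implies (ii), and (ii) plainly implies (iii). Suppose $R_T(K)\le\Gamma T^{-\gamma}$ for all $T$.

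Let $X\subset K$ be a polytope with more than one point. Its entropy numbers decrease exponentially, so some $k\ge1$ maximizes $k^se_k(X)$. At this $k$, the set $X$ satisfies (5.1) with $\kappa=\max(3^s,4)$. By Theorem 4, $X$, and hence $K$, has a $(d,\theta e_k(X)/\sqrt k)$-cube with $\theta k<d\le k$.

CASE I. $d<128(p+1)$. Then $k$ is bounded, and $k^se_k(X)\le C\operatorname{diam}K$.

CASE II. $d\ge128(p+1)$. Apply Theorem 3 with $T=\lfloor d/(128(p+1))\rfloor\ge ck$. It gives

$$\Gamma\ge cL\,k^{\gamma}\,e_k(X)^r\,k^{1-3r/2}=cL\,\bigl(k^se_k(X)\bigr)^r .$$

In both cases $\sup_jj^se_j(X)$ has a bound independent of $X$. The set $K$ is a Hausdorff limit of such polytopes unless it is a single point, so (i) follows. ∎

**REMARK:** Condition (i) does not involve $p$ or $\nu$. So, for $s>1/2$, a randomized procedure that attains the rate for one order of smoothness implies deterministic procedures that attain the corresponding rates for all orders.

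It remains to show that the exponent $1/2$ marks a real boundary. The example lies in the $\ell_1$ ball, on which fast first-order rates are known from [9]–[12].

**THEOREM 7:** There is a compact convex $K\subset\ell_2$ that satisfies (ii), and fails (i), for every $s\in(0,1/2)$.

**PROOF:** Let $K$ be the closed convex hull of the points $\pm u_j/\log\log(j+20)$, where $(u_j)$ is the standard basis. It is compact and lies in the unit ball of $\ell_1$. The points with $j\le2^k+1$ show that $e_k\ge c/\log(k+2)$, so (i) fails.

Put $b=s+1/2<1$, $\delta=Ck^{-b}$ and $m=3k^3$. The unit $\ell_1$ ball of $\mathbb R^m$ has width at most $\sqrt{2\log2m}$. If $C\ge1$ is large enough, (2.4) shows that the rule of Lemma 1 searches it with margin $\delta$ in $3k$ rounds.

Given a reply $g\in\ell_2$, retain only its coordinates of absolute value greater than $\delta$. There are at most $k^2$ of them. Assign to each index not previously retained an unused coordinate of $\mathbb R^m$, and pass the retained vector to the rule. By symmetry, each proposal vanishes on the coordinates not yet assigned. It may therefore be copied into $\ell_2$, where it has $\ell_1$ norm at most 1.

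For $x\in K$, the discarded coordinates change $\langle g_i,x-z_i\rangle$ by at most $2\delta$. The assigned coordinates of $x$ form a point of the $\ell_1$ ball of $\mathbb R^m$. Hence $K$ is $(3\delta,3k)$-searchable for every $k$, and Theorem 1 gives (ii). ∎

We do not know whether (i) implies (ii) when $s=1/2$.

## 7. THE SIMPLEX

Give $\mathbb R^n$ the norm $\|x\|^2=n^{-1}\sum_ix_i^2$, so that $S_M$ has radius $M$.

**THEOREM 8:** With constants depending only on $p$:

(a) $E_T(S_M)\le CLM^rT^{1-5r/2}$ for all $n$ and $T$.

(b) $R_T(S_M)\ge cLM^rT^{1-5r/2}$ whenever $n\ge128(p+1)T$.

(c) Let $f$ satisfy 1° and 2° and attain its minimum over the unbounded simplex $S$ at $\mu$. Given $\varepsilon>0$, a procedure that knows no bound on $\mu$ holds a point of $S$ with error at most $\varepsilon$ once it has made

$$C\bigl(1+L\|\mu\|_\infty^r/\varepsilon\bigr)^{2/(5r-2)}$$

evaluations.

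**PROOF:** (a) The set $S_M$ is isometric to a set of monotone step functions in $L_2[0,1]$. The monotone functions with values in $[-M,M]$ are covered by $\exp(CM/\rho)$ balls of radius $\rho$ [25, Theorem 2.7.5]. Hence $e_k(S_M)\le CM/k$, and Theorem 2 applies with $s=1$.

(b) Let $d=128(p+1)T$. Take $d$ consecutive blocks of $\lfloor n/d\rfloor$ coordinates, and set the remaining coordinates equal to $M$. Divide $[-M,M]$ into $d$ equal intervals, and give block $i$ any constant value in the $i$-th interval. Every such vector lies in $S_M$.

Let $u_i$ be the normalized indicator of block $i$. These are among the directions used in [1]. They exhibit a $(d,\rho)$-cube with $\rho=M/(\sqrt2\,d^{3/2})$, and Theorem 3 applies.

(c) For $i=0,1,2,\dots$ put $M_i=2^i(\varepsilon/L)^{1/r}$. Use (a) to minimize over $S_{M_i}$ with error at most $\varepsilon$, evaluate the output, and keep the best point so far. Run $i$ costs at most $C\,2^{2ir/(5r-2)}$ evaluations. Summing this geometric series up to the first $i$ with $M_i\ge\|\mu\|_\infty$ gives the bound. ∎

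**REMARK:** The convex failure rates on $[0,1]$ with values in $[0,M]$ form a compact convex subset of $L_2[0,1]$. The logarithm of its covering number at a small radius $\rho$ is of order $(M/\rho)^{1/2}$ [26]. Thus $e_k$ is of order $Mk^{-2}$, and by Theorem 5 the optimal error is of order $LM^rT^{1-7r/2}$. The table gives the worst-case orders under 1° and 2°, in sufficiently large dimension.

| Set | $p=1,\ \nu=0$ | Lipschitz gradient | Lipschitz Hessian |
|---|---|---|---|
| Ball | $T^{-1/2}$ | $T^{-2}$ | $T^{-7/2}$ |
| Bounded simplex | $T^{-3/2}$ | $T^{-4}$ | $T^{-13/2}$ |
| Bounded convex functions | $T^{-5/2}$ | $T^{-6}$ | $T^{-19/2}$ |
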